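# Separating Chvátal Comb Inequalities over the Subtour Polytope: NP-Complete in Apex Graphs, Polynomial in Apex-Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letchford and Pearson showed that several separation problems for the Symmetric Traveling Salesman Problem can be solved faster when the support graph is planar. We determine how far planarity can be relaxed, among minor-closed classes, for the *Chvátal comb* inequalities. These lie between the 2-matching and simple domino-parity inequalities that they studied.

For points in the subtour polytope, we prove that detecting a violated Chvátal comb inequality is strongly $\mathcal{NP}$-complete, even when the support graph is an *apex* graph, that is, planar after the deletion of one vertex. This lower bound is tight: in every fixed minor-closed class that omits some apex graph, a most violated inequality can be found in polynomial time. The algorithm appears to be new even for planar graphs.

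**Keywords:** traveling salesman problem, comb inequalities, planar graphs, graph minors.

## 1 Introduction

The *Symmetric Traveling Salesman Problem* (STSP) asks for a cheapest Hamiltonian circuit in an undirected graph $G=(V,E)$ with edge costs. Branch-and-cut algorithms for it start from the relaxation of Dantzig, Fulkerson & Johnson [5]:

$$x(\delta(\{i\}))=2\quad(i\in V),\qquad x(\delta(S))\ge 2\quad(\emptyset\ne S\subsetneq V),\qquad x\ge 0. \tag{1}$$

Here $\delta(S)$ is the set of edges leaving $S$, and $x(F)=\sum_{e\in F}x_e$. The constraints (1) define the *subtour polytope*. The *support graph* $G^*=(V,E^*)$ of a point $x$ consists of the edges with $x_e>0$. We put $n=|V|$ and $m=|E^*|$, and we assume throughout that $x$ is rational and satisfies (1).

A *comb* consists of a *handle* $H\subset V$ and an odd number $t\ge3$ of disjoint *teeth* $T_1,\dots,T_t$, each meeting both $H$ and $V\setminus H$. It gives the inequality of Grötschel & Padberg [12]:

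$$x(\delta(H))+\sum_{j=1}^t x(\delta(T_j))\ge 3t+1. \tag{2}$$

The comb is a *Chvátal comb* [4] if $|T_j\cap H|=1$ for all $j$. If moreover every tooth has two vertices, (2) is a *2-matching* inequality.

The *separation problem* for a class of inequalities is to find a member of the class that $x$ violates, or to show that there is none. The following results are the closest to ours.

- The 2-matching inequalities can be separated in polynomial time (Padberg & Rao [18]), as can combs with a fixed number of teeth (Carr [3]).
- The same holds for the *simple domino-parity* (simple DP) inequalities, which include the Chvátal comb inequalities (Letchford & Lodi [15]; Fleischer, Letchford & Lodi [9]).
- If $G^*$ is planar, a violated comb can be found in polynomial time whenever a maximally violated one exists (Fleischer & Tardos [10]). The general DP inequalities can then also be separated in polynomial time (Letchford [14]).
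- Comb separation is $\mathcal{NP}$-hard in general graphs (Finet & Drouin-Touchette [8]). That reduction uses teeth with two vertices on each side of the handle, so it does not apply to Chvátal combs.

Letchford & Pearson [16] used planarity to separate 2-matching inequalities in $\mathcal O(n^{3/2}\log n)$ time and simple DP inequalities in $\mathcal O(n^2\log n)$ time. They also asked, for DP inequalities, whether planar separation extends to larger classes, such as the graphs with no $K_5$ minor or no $K_{3,3}$ minor.

The Chvátal comb inequalities lie between the 2-matching and simple DP inequalities. A simple DP routine cuts off every point that violates one of them, but it does not decide whether one is violated. We settle the complexity of that question in every minor-closed class. Recall that an *apex graph* is a graph that can be made planar by deleting at most one vertex. For points in the subtour polytope, we prove that:

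- deciding whether a Chvátal comb inequality is violated is strongly $\mathcal{NP}$-complete when $G^*$ is an apex graph;
- for each fixed apex graph $\Lambda$, a most violated Chvátal comb inequality can be found in polynomial time when $G^*$ has no $\Lambda$ minor.

The second result covers planar graphs, graphs on a fixed surface, and graphs with no $K_5$ or no $K_{3,3}$ minor. We know of no earlier polynomial algorithm in any of these cases. In full generality it relies on a structure theorem of Dvořák & Thomas [6], which is not needed for planar graphs or fixed surfaces. The degree of the polynomial is large.

Section 2 collects some facts about Chvátal combs. Section 3 proves the lower bound, Section 4 gives the matching algorithm, and Section 5 concludes.

## 2 Chvátal Combs and Their Weights

For disjoint vertex sets $A,B$, let $E(A:B)$ be the set of edges of $G^*$ between them, and let $x(A:B)$ be its weight.

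We regard a tooth as a pair $(i,B)$, with *root* $i$ and *body* $B\subset V\setminus\{i\}$. We write $T=B\cup\{i\}$ and $C=V\setminus T$, and we require $B$ and $C$ to be non-empty. As in [14, 16], the *weight* of the tooth is

$$w(i,B)=x(B:C)-1=\tfrac12\big(x(\delta(B))+x(\delta(T))\big)-2. \tag{3}$$

Applying (1) to $B$ and to $C$ gives

$$w(i,B)\ge 1-x(i:B),\qquad w(i,B)\ge 1-x(i:C)=x(i:B)-1. \tag{4}$$

In particular, weights are non-negative.

A tooth of weight less than 1 is a *candidate*. By (4), its root is adjacent to its body. Its body is connected in $G^*$, since otherwise $x(\delta(B))\ge4$. By (3), one of $\delta(B)$ and $\delta(T)$ has weight less than 3. There are $\mathcal O(n^2)$ cuts of weight less than $3/2$ times the minimum [13], and they can be listed in polynomial time [17]. Hence, as observed in [9, 15], the candidates can be listed in polynomial time.

A *loose comb* consists of a set $H$ and an odd number of teeth $(i_j,B_j)$ with $i_j\in H$ and $B_j\cap H=\emptyset$. The teeth may overlap, but two teeth with the same root must not have nested bodies. An edge of $\delta(H)$ is *residual* if it lies in none of the sets $E(i_j:B_j)$. The *weight* $W$ of the loose comb is the total weight of its residual edges and its teeth. If the roots are distinct, then

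$$W=x(\delta(H))+\sum_j\big(x(\delta(T_j))-3\big). \tag{5}$$

So a Chvátal comb inequality is violated exactly when $W<1$, and the violation is then $1-W$.

**Lemma 1** *A loose comb of weight $W<1$ can be converted in polynomial time into a Chvátal comb of weight at most $W$.*

**Proof.** Write $w_j=w(i_j,B_j)$. We first make the roots distinct. Let teeth 1 and 2 have the same root $i$. If $B_1\cap B_2$ and $C_1\cap C_2$ were both non-empty, the two bodies would divide $V\setminus\{i\}$ into four non-empty sets. The edges between these sets would have weight at least $(8-2)/2=3$. Each such edge lies in $E(B_1:C_1)\cup E(B_2:C_2)$, so $w_1+w_2\ge1$, which is impossible. (This is the non-crossing argument of [15].) Thus $B_1\cap B_2=\emptyset$ or $C_1\cap C_2=\emptyset$.

Suppose tooth 3 also has root $i$. The conditions $B_1\cap B_2=\emptyset$ and $C_1\cap C_3=\emptyset$ together imply $B_2\subseteq B_3$, which is excluded. By symmetry, either the three sets $B_j$ are pairwise disjoint or the three sets $C_j$ are. In both cases (4) gives $w_1+w_2+w_3\ge 3-2=1$. So only two teeth have root $i$.

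Delete these two teeth and remove $i$ from $H$. The new residual edges join $i$ to $C_1\cap C_2$. Either there are none, or the two bodies are disjoint and these edges have weight at most $2-x(i:B_1)-x(i:B_2)\le w_1+w_2$. Hence $W$ does not increase.

Once the roots are distinct, suppose that two bodies meet without being nested. Replace the corresponding sets $T_1,T_2$ by $T_1\setminus T_2$ and $T_2\setminus T_1$. By posimodularity of the cut function, (5) does not increase. The total size of the teeth falls, so after polynomially many steps any two bodies are nested or disjoint.

If $B_2\subseteq B_1$, then $E(i_2:B_2)\subseteq E(B_1:C_1)$. If also $B_3\subseteq B_1$, then $1+w_1\ge(1-w_2)+(1-w_3)$, which is impossible. So no body contains two others. It follows that, when $B_2\subseteq B_1$, all other bodies avoid $B_1$. In that case, delete teeth 1 and 2 and add $B_1$ to $H$. The new residual edges have weight at most $(1+w_1)-(1-w_2)$, so again $W$ does not increase.

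We end with an odd number of disjoint teeth. A single tooth would give $W\ge2+2-3=1$ by (5), so there are at least three. $\square$

**Lemma 2** *If some Chvátal comb inequality is violated, then there is a most violated one whose handle is connected in $G^*$.*

**Proof.** Take a most violated one. Some component of $G^*[H]$ contains an odd number of roots. Keep only this component and the teeth rooted in it. No edge becomes residual, so the weight does not increase. As above, at least three teeth remain. $\square$

## 3 Hardness in Apex Graphs

It is $\mathcal{NP}$-complete to decide whether a planar graph $\Gamma$ of maximum degree at most 3 has an independent set of size $\kappa$ (Garey & Johnson [11]). Subdividing an edge twice raises the independence number by one, so we may assume that every cycle of $\Gamma$ has length at least 9.

Let $\Gamma$ have $\nu$ vertices, where $2\le\kappa\le\nu$. Embed it in the plane, orient its edges arbitrarily, and put

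$$\eta=\frac1{100\nu},\qquad \rho_v=(5+2\deg v)\,\eta,\qquad \Delta=\sum_v\rho_v\le0.11,\qquad y=1-\frac{(\kappa-2)\eta}{2}.$$

We first build a weighted graph, called the *skeleton*, and then turn it into a point of the subtour polytope.

### 3.1 The skeleton

A *link* is a path of two edges of weight 1. Its middle node, called a *pin*, has no other edges. The skeleton has a *vertex node* for each vertex of $\Gamma$, a *face node* for each face, and the following further parts.

1. For each arc $a$, from $v$ to $u$ say, there are nodes $p_a,q_a,s_a,s'_a$.
   - Links join $v$ to $q_a$, and $p_a$ to each of $s_a,s'_a$.
   - Edges of weight $1+\eta$ join $q_a$ to each of $s_a,s'_a$.
   - Two edges of weight $1/2$ join $q_a$ to the face nodes on the two sides of $a$.
   - An edge of weight $3\eta$ joins $p_a$ to $u$.
2. Each vertex node $v$ receives enough *spare nodes* to bring its number of links to four. A spare node is joined to $v$ by a link, and to the node of a face at $v$ by an edge of weight $1+\eta$.
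3. There are two more nodes, $r$ and $s_0$. The node $r$ is joined to each vertex node $v$ with weight $\rho_v$. For one fixed face node $f_0$, the edges $rs_0$, $rf_0$ and $s_0f_0$ have weights $y$, $2-y-\Delta$ and $2+\eta-y$, respectively.

Without $r$, the skeleton is planar: draw the nodes of each arc along that arc, and each face node inside its face. The pins and $r$ have weighted degree 2, and we call them *small*. The vertex nodes and the nodes $p_a$ are *islands*. All other nodes form the *ground*. Every link joins an island to the ground, and every island has two or four links.

The idea is that adding $v$ to a handle containing $r$ saves $\rho_v$, which is slightly more than the cost of the teeth that $v$ needs. But the tooth for an arc $a$ leaving $v$ has to contain $p_a$, and this penalises the other end of $a$.

**Lemma 3** *A cut of the skeleton that separates two face nodes has weight at least $9/2$. If $S$ is a non-empty set containing no face node, then:*

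- *(a) $\delta(S)$ has weight at least 4 if $S$ contains a vertex node;*
- *(b) $\delta(S)$ has weight at least $2+\eta$, unless $S$ is a single small node;*
- *(c) if $q_a\in S$ and $\delta(S)$ has weight less than 4, then $p_a\in S$ and the weight is at least $2+3\eta$;*
- *(d) if $r\in S$ and $\delta(S)$ has weight less than 4, then $S\subseteq\{r,s_0\}$.*

**Proof.** If two face nodes are separated, the arcs whose two faces are separated contain a cycle of $\Gamma$. Each of these arcs contributes at least $1/2$.

For (a), the four links at a vertex node start four edge-disjoint flows of value 1 to the face nodes.

Now suppose that $S$ contains no vertex node. Deleting the vertex and face nodes leaves the component $\{r,s_0\}$, one component for each spare node, and one for each arc. The weight of $\delta(S)$ is additive over these components. It therefore suffices to prove (b) and (c) when $S$ lies in one component. A set meeting two components then has cut weight at least 4, which also gives (d).

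The sets $\{s_0\}$ and $\{r,s_0\}$ have cut weights $2+\eta$ and $2+(\kappa-1)\eta$. A spare node, with or without its pin, has cut weight $2+\eta$.

In the component of an arc $a$, suppose first that $q_a\in S$. The link at $q_a$ and the two edges to face nodes contribute at least 2. If $p_a\notin S$, the two paths from $q_a$ to $p_a$ add at least 2. Otherwise the edge of weight $3\eta$ is cut. This proves (c).

Suppose instead that $q_a\notin S$. The pin next to $q_a$ contributes 2 if it lies in $S$. The other six nodes form a cycle, which contributes at least 2 if $S$ meets it. The cycle contributes less than $2+\eta$ only if $S$ meets it in a subpath of the path formed by $p_a$ and its two pins. Such a subpath is either a single pin or contains $p_a$, and in the latter case the edge of weight $3\eta$ is cut. This proves (b). $\square$

### 3.2 The fractional point

Put $\lambda=\eta/6$. All skeleton weights are multiples of $\lambda$, so we can replace each edge by parallel edges of weight $\lambda$.

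Next, replace each node that is not small, and now has $h$ edges, by a *ring* of $2h$ vertices $z_1,\dots,z_{2h}$, with indices taken modulo $2h$.

- The *short* edges $z_jz_{j+1}$ have weight $1/2$.
- The *long* edges $z_jz_{j+2}$ have weight $1/2$ for odd $j$, and $(1-\lambda)/2$ for even $j$.
- The $h$ old edges are attached to the $h$ even vertices, one each, in their rotation order. Edges from $r$ may take any positions.

Like the cubic gadgets of [8], rings serve to keep a set of vertices on one side of the handle.

Let $x$ be the resulting weight vector. It has polynomial size and satisfies the degree equations, and its entries are multiples of $1/(1200\nu)$. A ring can be drawn as an antiprism with its even vertices outermost, so $G^*-r$ is planar. We identify a vertex set that splits no ring with the corresponding set of skeleton nodes.

**Lemma 4** *Let $Q$ be a ring.*

- *(a) For any $i\in Q$, the edges between the two sides of a partition of $Q\setminus\{i\}$ into non-empty sets have weight at least $\frac32(1-\lambda)$.*
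- *(b) Every cut of $G^*$ with at least two vertices on each side has weight at least $2+\eta$. It has weight at least $5/2$ if it splits a ring.*

*In particular, $x$ lies in the subtour polytope.*

**Proof.** Consider a partition of $Q$ with at least two vertices on each side. A long edge is cut precisely when exactly one of the two short edges that it spans is cut. If only two short edges are cut, they are not adjacent, so four long edges are cut. If four or more short edges are cut, then either all short edges are cut or at least two long edges are. In every case at least six ring edges are cut, with total weight at least $3-3\lambda$. A partition that isolates one vertex cuts four ring edges, of weight at least $2-\lambda$.

In (a), the two sides therefore have at least six and four ring edges leaving them. So at least $(6+4-4)/2=3$ edges run between them.

In (b), a cut that splits no ring is covered by Lemma 3. If two rings are split, or one ring has at least two vertices on each side, the weight is at least $3-3\lambda$. Otherwise exactly one ring is split, with one of its vertices alone on its side. Moving that vertex across lowers the weight by at least $2-2\lambda$, and leaves a cut that splits no ring. So the original weight was at least $4-2\lambda$. $\square$

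### 3.3 Violated combs and independent sets

**Lemma 5** *In a Chvátal comb with $W<1$, the handle splits no ring and avoids the ground. The roots are exactly $r$ and the pins of the links at the islands in $H$. No other pin lies in $H$.*

**Proof.** By (3) and Lemma 4(b), every tooth of the comb has weight at least $\eta/2=3\lambda$.

Suppose a tooth $(i,B)$ has its root in a ring $Q$. If $Q\setminus\{i\}$ meets both $B$ and $C$, its weight is at least $(1-3\lambda)/2$, by Lemma 4(a). Otherwise $x(i:B)\le\lambda$ or $x(i:C)\le\lambda$, and its weight is at least $1-\lambda$, by (4). Two such teeth and any third tooth would give $W\ge1$. So $i$ is the only root in a ring.

By Lemma 4(a), the set $Q\setminus\{i\}$ then lies entirely inside or entirely outside $H$. If it lies inside, then $x(i:B)\le\lambda$ and $w(i,B)\ge1-\lambda$. If it lies outside, the residual edges at $i$ have weight at least $2-\lambda-x(i:B)$, while $w(i,B)\ge x(i:B)-1$. Either way we have accounted for weight $1-\lambda$, and a second tooth gives $W>1$.

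Hence all roots are small, and every edge of $\delta(H)$ between ring vertices is residual. It follows that $H$ splits no ring. It also follows that the ground lies on one side of $\delta(H)$. Indeed, separating two face nodes costs at least $9/2$. Once the face nodes are together, separating any other ground node from them costs at least 1.

Now consider a link with pin $i$. If its ends are on different sides, then $i$ must be a root, since otherwise weight 1 is residual. If both ends are in $H$, then $i\in H$, and $i$ is not a root, by (4). If neither end is in $H$, then $i\notin H$. Otherwise $i$ would contribute 2 as a non-root, or at least $(2-x(i:B))+(x(i:B)-1)=1$ as a root.

Each island has an even number of links, so an even number of pins are roots. As $t$ is odd, $r$ is a root.

Finally, suppose that the ground lies in $H$. Then the tooth at $r$ has weight at least $1-\Delta$, by (4). Every other tooth therefore has $x(\delta(T))<2+2\Delta<5/2$, and so splits no ring. Its body is adjacent to its pin, and hence contains the island of that link. But a second link at the same island gives a second tooth containing it, a contradiction. $\square$

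**Lemma 6** *The point $x$ violates a Chvátal comb inequality if and only if $\Gamma$ has an independent set of size $\kappa$.*

**Proof.** Consider a comb of the form described in Lemma 5. Let $X$ be the set of vertex nodes in $H$, and let $T_0$ be the tooth at $r$. Let $\gamma$ be the number of skeleton edges of weight $3\eta$, from a node $p_a$ to the head of $a$, that lie in $\delta(H)$. Call $x(\delta(T))-2$ the *excess* of a tooth $T$. The cut $\delta(H)$ contains weight 1 for each pin in $H$, and weight $2-\rho(X)$ at $r$. So (5) becomes

$$W=1-\rho(X)+3\eta\gamma+\sum_T\big(x(\delta(T))-2\big), \tag{6}$$

where the sum runs over all teeth.

Suppose $W<1$. Then $X\neq\emptyset$ and every excess is less than $\Delta$, so no tooth splits a ring. A tooth containing a face node would contain all face nodes. Its complement contains $X$, so this contradicts Lemma 3(a). Thus no tooth contains a face node. Lemma 3(d) now gives $T_0=\{r,s_0\}$, with excess $(\kappa-1)\eta$. Each other tooth contains the ground end of its link.

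We charge the remaining terms of (6) to the vertices $v\in X$.

- Each spare link at $v$ gives excess at least $\eta$.
- Each arc $a$ leaving $v$ gives excess at least $3\eta$, and forces $p_a\notin H$, by Lemma 3(c).
- Each arc $a$ entering $v$ gives excess at least $2\eta$ if $p_a\in H$. Otherwise it contributes $3\eta$ through $\gamma$.

So $v$ is charged at least $(4+2\deg v)\eta=\rho_v-\eta$, plus $\eta$ for each arc entering it from $X$. If $X$ spans $e(X)$ arcs, this yields

$$1>W\ge1+\eta\,\big(\kappa-1-|X|+e(X)\big).$$

Hence $|X|-e(X)\ge\kappa$. Deleting one end of each arc inside $X$ leaves an independent set of size at least $\kappa$.

Conversely, let $X$ be independent, with $|X|=\kappa$. Let $H$ consist of $r$, the set $X$, the nodes $p_a$ for arcs entering $X$, and the pins next to these islands. Take the following teeth:

- the set $\{r,s_0\}$;
- for each arc $a$ leaving $X$, the nodes $p_a,q_a,s_a,s'_a$ and the three pins of $a$;
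- for each other pin in $H$, that pin and the ground end of its link.

Because $X$ is independent, these teeth are disjoint and each meets $H$ in one vertex. Their number is odd. We have $\gamma=0$, and all the charges above hold with equality. So $W=1-\eta$. $\square$

A violated comb can be checked in polynomial time. We have therefore proved:

**Theorem 1** *It is strongly $\mathcal{NP}$-complete to decide whether a point of the subtour polytope violates a Chvátal comb inequality, even when its support graph is an apex graph.*

## 4 Separation in Apex-Minor-Free Graphs

We now show that apex graphs are the only obstruction among minor-closed classes. We encode a comb as a collection of vectors with sum zero. Phase 1 lists polynomially many vectors that suffice as partial sums when such a collection is added up in a suitable order. Phase 2 is a dynamic program over these partial sums.

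The dynamic program allows its partial solutions to overlap, as does the enclosure algorithm of Biedl et al. [1]. Here an overlap can hide teeth, and so change their parity. We control this by keeping minimum-weight bases over $GF(2)$, an idea from the rank-based method of Bodlaender et al. [2].

### 4.1 Tilings

Orient $E^*$ arbitrarily. Identify the two directions of each edge with the corresponding unit vector of $\mathbb Z^{E^*}$ and its negative. Let $\partial(A,B)$ be the sum of the edges of $E(A:B)$, directed from $A$ to $B$, and put $\partial A=\partial(A,V\setminus A)$. There are three kinds of *tile*.

- A *vertex tile* $v$ has vector $\partial\{v\}$ and cost 0. It *covers* $v$.
- A *tooth tile* is a candidate $(i,B)$. It has vector $\partial(B,C)$ and cost $w(i,B)$, and it covers $B$.
- An *edge tile* is a directed edge $(u,v)$. This edge is its vector, and its cost is $x_{uv}$. It covers nothing.

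Tiles of the first two kinds are *solid*. A solid tile $\tau$ covers a connected set $V(\tau)$. We write $\tau$ also for the vector of the tile.

In a multiset of tiles, a tooth tile $(i,B)$ is *exposed* if no tile covers $i$ and no tooth tile $(i,B')$ has $B'\supsetneq B$. The multiset is *odd* if it has an odd number of distinct exposed tiles. It is a *tiling* if its vectors sum to zero.

A violated Chvátal comb has a natural tiling. This consists of its teeth, the vertex tiles of the vertices outside the handle and the teeth, and its residual edges directed out of $H$. The tiling is odd, has cost $W$, and has at most $n+m$ tiles. The next lemma gives a converse.

**Lemma 7** *In an odd tiling, the set $H$ of uncovered vertices and the exposed tiles form a loose comb. Its weight is at most the cost of the tiling.*

**Proof.** They form a loose comb by definition. Let $\mu(v)$ be the number of tiles covering $v$. Since $\partial B=\partial(B,C)+\partial(B,\{i\})$ and the tiles sum to zero,

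$$\sum_{v\in V}\mu(v)\,\partial\{v\}=\sum_{\text{tooth tiles}}\partial(B,\{i\})-\sum_{\text{edge tiles}}(u,v).$$

Take an edge with ends $i\in H$ and $v\notin H$. The coefficient of $(v,i)$ on the left is $\mu(v)>0$. So the tiling contains either the edge tile $(i,v)$ or a tooth tile $(i,B)$ with $v\in B$. In the second case it also contains an exposed tile of this form, and the edge is not residual. Thus every residual edge is paid for by an edge tile. All costs are non-negative, so the lemma follows. $\square$

Let $\mathcal I\subset\mathbb Z^{E^*}$. A multiset of tiles is *$\mathcal I$-mergeable* if its sum lies in $\mathcal I$, and it is either a single tile or the union of two smaller $\mathcal I$-mergeable multisets.

### 4.2 Layouts

Consider a rooted tree decomposition of $G^*$, with bags $X_b$. Let $A_b$ be the intersection of $X_b$ with the bag of its parent, and let $A_b=\emptyset$ at the root. The *adhesion sets at $b$* are $A_b$ and the sets $A_c$ for the children $c$ of $b$. Two vertices of $X_b$ are *close* if they lie in a common adhesion set at $b$.

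A *$k$-layout* is such a decomposition with some extra structure. All adhesion sets have size at most $k$. The leaves correspond one-to-one to the edges of $G^*$, and the bag of a leaf consists of the two ends of its edge. Each non-leaf $b$ has a connected multigraph $J_b$, cellularly embedded in a surface of Euler genus at most $k$. It also has a sequence $Y_1,\dots,Y_d$ of subsets of $X_b$, each of size at most $k$, with $d\ge1$. These satisfy the following conditions.

- **(L1)** $J_b$ has a node $\omega$, whose edges are $e_1,\dots,e_d$ in rotation order. Its other nodes may include vertices of $X_b$ and children of $b$, which are then said to be *drawn*.
- **(L2)** For each $v\in X_b$, the indices $j$ with $v\in Y_j$ form an interval. If this interval is non-empty, $v$ is *listed*. Every vertex of $X_b$ is drawn or listed. A vertex $v$ that is both is an end of some $e_j$ with $v\in Y_j$.
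- **(L3)** A drawn child $c$ is adjacent in $J_b$ to every vertex of $A_c$. Every other child $c$ has an index $j(c)$ with $A_c\subseteq Y_{j(c)}$, and these indices are distinct.
- **(L4)** Two close vertices are adjacent in $J_b$ or lie in a common set $Y_j$.

We will use the following standard property of tree decompositions:

$(*)$ If $S$ is connected in $G^*$ and $b$ is not a leaf, then any two vertices of $S\cap X_b$ are joined by a sequence in $S\cap X_b$ whose consecutive members are close.

When $G^*$ is planar, or embedded in a fixed surface, a layout with constant $k$ is immediate. The root has bag $V$, and its children are the leaves. Draw $G^*$, draw each leaf beside its edge, attach $\omega$ by a single edge, and take $Y_1=\emptyset$.

For the general case we need a refinement of the structure theorem of Robertson & Seymour [19]. The *torso* at $b$ is the subgraph induced by $X_b$, with each adhesion set at $b$ made into a clique. A *vortex* on an embedded graph $G_0$ is a graph with a path decomposition $Y_1,\dots,Y_q$. It meets $G_0$ in exactly $q$ vertices $v_j\in Y_j$, which lie in order on the boundary of a disc that is otherwise disjoint from $G_0$.

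**Theorem 2 (Dvořák & Thomas [6])** *For each apex graph $\Lambda$ there is a constant $k_0$ such that, given a graph with no $\Lambda$ minor, one can find in polynomial time a tree decomposition of the following kind. Each torso consists of:*

- *a graph $G_0$ embedded in a surface of Euler genus at most $k_0$;*
- *at most $k_0$ disjoint vortices on $G_0$, in disjoint discs, with bags of size at most $k_0$;*
- *at most $k_0$ further vertices, the apices, adjacent only to apices and to vertices of vortices.*

*Each adhesion set of the torso either lies within the apices and at most one vortex bag, or forms a vertex, an edge or a facial triangle of $G_0$.*

**Lemma 8** *For each apex graph $\Lambda$ there is a constant $k$ such that, if $G^*$ has no $\Lambda$ minor, a $k$-layout can be found in polynomial time.*

**Proof.** Root the decomposition of Theorem 2. For each edge, hang a new leaf from a bag containing it. Prune the subtrees that contain no such leaf. Where several children have the same facial triangle as adhesion set, gather them under a new child with that triangle as its bag. At this new child, let every $Y_j$ be the whole bag, and let $J_b$ consist of parallel edges from $\omega$ to a dummy node.

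At any other non-leaf $b$, start from $G_0$. Put a node in the disc of each vortex, and join it to $v_1,\dots,v_q$. Identify these nodes to form $\omega$, concatenating their rotations. This raises the Euler genus by at most $2k_0$. Concatenate the path decompositions in the same way, and add all apices to every bag. If there is no vortex, attach $\omega$ to a dummy node and let $Y_1$ be the set of apices.

A child whose adhesion set is a vertex, an edge or a facial triangle of $G_0$ is drawn beside that vertex or edge, or inside that face. This needs extra handles only in the at most $k_0$ faces that contain a vortex, and only boundedly many in each. Repeat sets $Y_j$, with parallel copies of $e_j$, to give the other children distinct indices.

Finally, add edges not incident with $\omega$ to make $J_b$ connected, and pass to the cellular embedding with the same rotations and edge signs. This does not raise the genus. Conditions (L1)–(L3) hold by construction. Condition (L4) holds because close vertices are adjacent in the torso. $\square$

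### 4.3 Phase 1: listing the partial sums

Fix a $k$-layout. Let $E_b$ be the set of edges whose leaves lie in the subtree at $b$. Let $\tau|E_b$ be the vector $\tau$ with its coordinates outside $E_b$ set to zero.

To *open* a node of an embedded graph is to replace it by a path, with one new node for each incident edge-end, in rotation order. Opening a node, or contracting a non-loop edge, changes neither the surface nor the set of faces. One face runs along the whole of the new path. So any two faces that met at the node are afterwards within distance 2 in the dual, by way of that face.

Fix a non-leaf $b$. The *parts* of a vertex set are the components of the subgraph of $J_b$ induced by its drawn vertices.

Let $\tau$ be a solid tile with $V(\tau)\cap X_b\ne\emptyset$. Contract a spanning tree of each part of $V(\tau)$, keeping any loops, and then open every node. We make all choices by fixed rules, so that the path obtained from a node or part depends only on that node or part. The node $\omega$ becomes a path $\omega_1,\dots,\omega_d$. The *site* of a child $c$ is the first node of its path if $c$ is drawn, and is $\omega_{j(c)}$ otherwise.

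The *territory* of $\tau$ is the subgraph formed by:

- the paths of the parts of $V(\tau)$;
- for each drawn child $c$ with $A_c\cap V(\tau)\ne\emptyset$, the path of $c$ and the edges joining it to these parts;
- for each listed $v\in V(\tau)$, the subpath on $\{\omega_j: v\in Y_j\}$, and each edge $e_j$ that ends at $v$ and has $v\in Y_j$.

By $(*)$, (L2) and (L4), the territory is connected. Choose a spanning tree of it and a *home* node in it. For each child $c$ with $A_c\cap V(\tau)\neq\emptyset$, send the vector $\tau|E_c$ along this tree from the home to the site of $c$. This defines a vector-valued flow $\varphi_\tau$, which depends only on $b$ and $\tau$. Let $\varphi^0$ be the sum of the flows of the vertex tiles of all vertices in $X_b$.

Fix also a spanning tree $D$ of the dual of $J_b$, rooted at a face incident with $\omega$. The *flux* of a path in $D$ is the sum of $\varphi^0$ over the edges that it crosses, all directed from the same side of the path to the other. This is well defined up to sign, even on a non-orientable surface.

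The following vectors, for all $b$ and $\tau$, and their negatives will be called *pieces*:

- the zero vector and the vectors $\tau|E_b$;
- the values of $\varphi_\tau$ on single edges;
- the fluxes of paths in $D$.

There are polynomially many pieces, and they include the vector of every tile. Phase 1 computes the set $\mathcal I$ of all sums of at most $k'$ pieces, where $k'=\mathcal O(k^2)$ is the constant given by the next proof.

**Lemma 9** *If a violated Chvátal comb has a connected handle, then its tiling is $\mathcal I$-mergeable.*

**Proof.** In this proof, "tile" means a tile of this tiling. The solid tiles cover disjoint sets, whose union is $V\setminus H$. We say that a solid tile *meets* a set if $V(\tau)$ does.

*Step 1: reduction to one bag.* Assign each edge tile to the leaf of its edge, and each solid tile to the highest bag that it meets. Let $\sigma_b$ be the sum of the tiles assigned within the subtree at $b$. These tiles vanish outside $E_b$. Any other tile that does not vanish on $E_b$ is solid and, being connected, meets $A_b$. Since all tiles sum to zero,

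$$\sigma_b=-\sum_{\tau\text{ meets }A_b}\tau|E_b. \tag{7}$$

This is a sum of at most $k$ pieces. Every vertex has at least two edges, so a leaf receives no solid tile, and hence at most one tile.

Now fix a non-leaf $b$. Its *items* are the vectors $\sigma_c$ for its children, and the vectors $\tau|E_b$ for the solid tiles meeting $X_b$. At most $k$ of these tiles meet $A_b$. The others are exactly the tiles assigned to $b$, and they satisfy $\tau|E_b=\tau$.

We will show that the items can be added up, two groups at a time, so that every partial sum is a sum of $\mathcal O(k^2)$ pieces. Omitting the items of the tiles that meet $A_b$ changes each partial sum by at most $k$ pieces. The lemma then follows by working upwards from the leaves.

*Step 2: a flow.* Call the parts of $H$ and of the bodies *blocks*. Contract every block in $J_b$ and open every node, by the fixed rules. The resulting graph $N$ is connected, has maximum degree at most 3, and has the same faces as $J_b$. It contains the territory of each solid tile meeting $X_b$. Let $\varphi$ be the sum of the flows of these tiles.

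Place each item at the corresponding home or site. By (7), the net outflow of $\varphi$ at a node is the sum of the items placed there. Each node or edge of $N$ lies in at most $k$ territories. So a node holds at most $k+1$ items, and the flow on an edge is a sum of at most $k$ pieces.

Call a face *special* if it is incident with $\omega$ or with a block, and *plain* otherwise. Every drawn vertex on a plain face is covered by its own vertex tile. Hence $\varphi=\varphi^0$ on every edge of $J_b$ that borders a plain face.

*Step 3: a dual forest.* We claim that at most $k$ blocks can be declared *central* so that, before opening, every block is within two steps of $\omega$ or of a central block, by way of blocks.

Let $S$ be $H$ or a body. By $(*)$, (L2) and (L4), either every part of $S$ is adjacent to $\omega$, or $S\cap X_b$ is a single part with no listed vertex. In the second case, call this part *isolated*.

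Suppose $H$ meets $X_b$. If $H$ has an isolated part, declare it central. For each body $B$, the set $H\cup B$ is connected. So, by $(*)$ and (L4), an isolated part of $B$ is adjacent to a part of $H$. This proves the claim in this case.

Suppose $H$ avoids $X_b$. Being connected, it then occurs in only one component of the decomposition tree with $b$ removed. Every body is adjacent to $H$, so every body meeting $X_b$ meets the adhesion set between $b$ and that component. There are thus at most $k$ such bodies, and we declare their isolated parts central. The claim follows.

Choose a *root face* at $\omega$ and at each central block. By the claim, every special face can be reached from a root face in at most six steps in the dual of $N$, through special faces. Take a breadth-first forest on the special faces, grown from the root faces. Extend it by joining each plain face to its parent in $D$.

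This gives a spanning forest $D'$ of the dual of $N$, with at most $k+1$ components. Every path in $D'$ consists of at most two paths of $D$, which cross only edges bordering plain faces, and at most 12 further edges.

*Step 4: the order of addition.* We use the tree–cotree construction (see Eppstein [7]). The edges of $N$ not crossed by $D'$ form a connected spanning subgraph, because the dual of a non-empty cut contains a cycle. Let $R$ be a rooted spanning tree of this subgraph. By Euler's formula, at most $2k$ edges of $N$ are neither in $R$ nor crossed by $D'$.

Let $U$ consist of a node of $R$ and its descendants. The sum of the items in $U$ is the flow leaving $U$. At most $2k+1$ edges of the cut $\delta(U)$ are not crossed by $D'$.

The boundary of a thin neighbourhood of $N[U]$ consists of closed curves. Together they cross each edge of $\delta(U)$ once and no other edge, and each has the neighbourhood consistently on one side. Each curve that crosses an edge traces a closed trail in the dual, which must use an edge outside the forest $D'$. Removing the edges outside $D'$ therefore leaves at most $2k+1$ trails in $D'$, and these are paths.

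By Steps 2 and 3, the flow across each such path is a sum of at most two fluxes and $12k$ other pieces. So the items in $U$ sum to at most $(2k+1)(2+13k)$ pieces.

Finally, add up the items along $R$, from its leaves to its root. Each node has at most three children and at most $k+1$ items, so every partial sum is a sum of $\mathcal O(k^2)$ pieces. $\square$

### 4.4 Phase 2: finding a cheap odd tiling

The *signature* $\mathrm{sg}(M)$ of a multiset $M$ of tiles is a vector over $GF(2)$, with two coordinates for each candidate $(i,B)$.

- The first is 1 if and only if no tile of $M$ covers $i$, and $M$ has no tooth tile $(i,B')$ with $B'\supsetneq B$.
- The second is defined in the same way, with $B'\supseteq B$ instead.

The two coordinates differ exactly when $(i,B)$ is an exposed tile of $M$. Hence $M$ is odd if and only if the coordinates of $\mathrm{sg}(M)$ sum to 1.

Each coordinate records that $M$ avoids a fixed list of tiles. Writing $\circ$ for the coordinatewise product, we therefore have

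$$\mathrm{sg}(M'\cup M'')=\mathrm{sg}(M')\circ\mathrm{sg}(M''). \tag{8}$$

For each $q\le n+m$ and $z\in\mathcal I$, phase 2 builds a list $\mathcal L(q,z)$ of multisets of $q$ tiles with sum $z$.

1. For $q=1,\dots,n+m$ and each $z\in\mathcal I$:
   - 1.1. If $q=1$, generate all single tiles with vector $z$.
   - 1.2. If $q>1$, generate all unions $M'\cup M''$ with $M'\in\mathcal L(q',z')$ and $M''\in\mathcal L(q-q',z-z')$, where $1\le q'<q$ and $z',z-z'\in\mathcal I$.
   - 1.3. Scan the generated multisets in order of non-decreasing cost. Keep one in $\mathcal L(q,z)$ if its signature is not in the span of those already kept there.
2. Return a cheapest odd member of the lists $\mathcal L(q,0)$, if there is one.

**Lemma 10** *Phase 2 runs in time polynomial in $|\mathcal I|$ and the size of $x$. If there is an odd $\mathcal I$-mergeable tiling with at most $n+m$ tiles, it returns an odd tiling of no greater cost.*

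**Proof.** The signatures in a list are linearly independent. So each list has at most twice as many members as there are candidates, which gives the time bound.

Let $M$ be $\mathcal I$-mergeable, with $q\le n+m$ tiles and sum $z$. We claim that $\mathrm{sg}(M)$ is a sum of signatures of members of $\mathcal L(q,z)$, each costing no more than $M$. Step 1.3 ensures this for every generated multiset, and in particular when $q=1$.

For $q>1$, write $M=M'\cup M''$ with both parts mergeable, and apply the claim to each. The product in (8) is bilinear. So $\mathrm{sg}(M)$ is a sum of signatures of multisets generated in step 1.2, each costing no more than $M$. The claim now follows from step 1.3.

If $M$ is an odd tiling, the coordinates of $\mathrm{sg}(M)$ sum to 1. The same must then hold for one of the summands, which belongs to an odd member of $\mathcal L(q,0)$. $\square$

Putting the two phases together, we obtain:

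**Theorem 3** *Let $\Lambda$ be a fixed apex graph. Given a rational point of the subtour polytope whose support graph has no $\Lambda$ minor, one can find a most violated Chvátal comb inequality, or show that none is violated, in polynomial time.*

**Proof.** List the candidates, find a layout by Lemma 8, and run both phases. Since $k$ is constant, $\mathcal I$ has polynomial size. If phase 2 returns a tiling of cost less than 1, convert it by Lemmas 7 and 1 into a Chvátal comb of no greater weight. Otherwise, report that no inequality is violated.

Suppose the least weight of a Chvátal comb is $W<1$. By Lemmas 2 and 9, some odd $\mathcal I$-mergeable tiling with at most $n+m$ tiles has cost $W$. By Lemma 10, the algorithm then returns a Chvátal comb of weight at most $W$. $\square$

**Corollary 1** *Let $\mathcal G$ be a minor-closed class of graphs, and consider points of the subtour polytope whose support graphs lie in $\mathcal G$. Deciding whether such a point violates a Chvátal comb inequality is strongly $\mathcal{NP}$-complete if $\mathcal G$ contains every apex graph. Otherwise it can be done in polynomial time.*

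## 5 Conclusions

Table 1 places the results beside those for the two neighbouring classes. For 2-matching and simple DP inequalities, planarity was used in [16] to speed up problems that are polynomial in any graph. For Chvátal combs it cannot simply be dropped. Unless $\mathcal P=\mathcal{NP}$, it can be relaxed to the exclusion of an apex minor, but to no other minor-closed class.

| Inequalities | Planar | Fixed apex minor excluded | Apex |
|---|---|---|---|
| 2-matching | $\mathcal O(n^{3/2}\log n)$ [16] | polynomial [18] | polynomial [18] |
| Chvátal comb | polynomial (Theorem 3) | polynomial (Theorem 3) | $\mathcal{NP}$-complete (Theorem 1) |
| Simple DP | $\mathcal O(n^2\log n)$ [16] | polynomial [9] | polynomial [9] |

Table 1: Separation over the subtour polytope, by class of support graph.

Two questions remain. Our algorithm is far too slow for use in branch-and-cut, and it would be useful to know whether the planar case admits a running time comparable to those in [16]. Also, the degree of our polynomial grows with the excluded graph $\Lambda$, and we do not know whether this is necessary.
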